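# Pure CHAD Below the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smeding and Vákár's *Efficient CHAD* computes gradients with logarithmic overhead in a purely functional language, and with constant overhead once mutation is allowed. We show that the logarithm is not optimal for pure code. For their first-order language with products and sums, we give a randomised whole-program transformation into a strict, purely functional language without arrays. A program of size $N$ yields a derivative program of size $N^{1+o(1)}$ that is always correct. On each input, its overhead is $O(\sqrt{\log N}\log\log N)$ with high probability. We use their cost model, in which a variable reference takes constant time. The main idea is to let generated code *read* from a large environment, and to turn these reads into writes using chains in the style of Hellman's function inversion.

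## 1 Introduction

Reverse-mode automatic differentiation (AD) computes a gradient at a constant multiple of the cost of the original function [2, 12]. Where the original program reads a variable, its derivative adds to an accumulator for that variable. A purely functional implementation normally keeps these accumulators in a search tree and pays a logarithmic factor.

Smeding and Vákár [16] locate this factor precisely for the CHAD algorithm [13, 17]. With sparse cotangents, adding cotangents costs amortised constant time. What remains is the cost of finding the accumulators: $O(\log\gamma)$ per step when $\gamma$ variables are in scope. They remove it with a mutable array.

For straight-line code mutation is unnecessary, because each accumulator can be a variable that is rebound after every update. Branching obstructs this. Both arms of a `case` must then return every accumulator that either arm might change, even if the executed arm touches none. Copying the continuation into both arms avoids that cost, but can make the code exponentially large.

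We show that pure code of almost linear size can nevertheless beat the search tree. Our contributions are:

- a pure procedure that distributes a batch of values to their accumulators at cost $O((\log\log N)^2)$ per value, with high probability, when the batch follows a sufficiently long execution path of a known program (Section 4);
- a schedule that delivers every cotangent before it is needed (Section 5);
- a proof that the resulting transformation has overhead $O(\sqrt{\log\gamma}\,\log\log N)$ on each input, with high probability and in expectation (Section 6);
- an extension of the expected bound to first-order recursive programs (Section 7).

To our knowledge, this is the first sub-logarithmic bound for this source language with polynomial-size, strict, array-free pure code. The result is asymptotic, and its constants are too large for practical use. Unlike CHAD, the transformation is not compositional.

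## 2 CHAD as a Tape of Messages

Logarithms are in base 2, and $[m]=\{0,\dots,m-1\}$.

**Source Language.** We use the first-order language of [16]. Types are built from $\mathbb R$ and $\mathbf 1$ by products and sums. The terms are

$$
\begin{aligned}
s,t,u ::={}& x \mid \mathbf{let}\ x=s\ \mathbf{in}\ u \mid \langle\rangle \mid \langle s,u\rangle \mid \mathbf{fst}\,s \mid \mathbf{snd}\,s \mid \mathbf{inl}\,s \mid \mathbf{inr}\,s\\
\mid{}& \mathbf{case}\ s\ \mathbf{of}\ \{\mathbf{inl}\,x\to u \mid \mathbf{inr}\,y\to u'\} \mid r \mid \mathsf{sign}\,s \mid \mathsf{op}(s_1,\dots,s_k).
\end{aligned}
$$

Fix a program $t$ with inputs $x_1,\dots,x_n$ and distinct variable names. Its size $N$ is $n$ plus its number of syntax nodes. Let $\gamma$ be the largest number of variables in scope at any point, or 2 if that number is smaller.

The *level* of a variable is the number of variables in scope at its binder. We regard $x_{i+1}$ as bound in the scope of $x_i$, so all levels lie in $[\gamma]$. We write $\mathrm{cost}(t;a)$ for the number of nodes evaluated on input $a$.

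**Target Language and Cost Model.** The target language is call-by-value. It adds:

- $\lambda$-abstractions and mutually recursive top-level functions;
- algebraic data types, with boundedly many constructors of bounded arity;
- $O(\log N)$-bit integers with $+$, $-$ and $<$;
- the transposed derivative $D\mathsf{op}^t$ of each $k$-ary primitive, at cost $O(k+1)$.

It has no arrays, references or laziness. As in [16], every other step costs 1, including a variable reference, except that a $\lambda$-abstraction also pays 1 for each local variable it captures. Size is counted in syntax nodes.

We use merge sort, balanced search trees and *bags*. A bag is a binary tree with elements at its leaves. Union takes constant time and discards empty operands, so a bag can be listed in linear time. A *table* is simply a list.

**Cotangents.** We use the sparse cotangents of [16], with the tags of sum types erased:

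$$\mathbf{data}\ \mathrm{Cot}=\mathrm{Zero}\mid \mathrm{Sc}\ \mathbb R\mid \mathrm{Pr}\ \mathrm{Cot}\ \mathrm{Cot}.$$

Addition returns the other operand when one is Zero, adds scalars, and recurses on pairs. We only add cotangents of the same primal value, and on these addition is associative and commutative. Let $|d|$ be the number of constructors in $d$. By induction, computing $d+d'$ makes exactly

$$|d|+|d'|-|d+d'| \tag{1}$$

calls to $+$.

**The Tape.** We express CHAD's backward pass as a list of instructions acting on a stack of cotangents. The list depends on the execution of $t$:

| Term | Tape |
|---|---|
| $x$ | $\mathsf{send}_x$ |
| $\mathbf{let}\ x=s\ \mathbf{in}\ u$ | $\mathrm{tape}(u)\cdot\mathsf{recv}_x\cdot\mathrm{tape}(s)$ |
| $\mathbf{case}\ s\ldots$, taking the arm $x\to u$ | $\mathsf{skip}\cdot\mathrm{tape}(u)\cdot\mathsf{recv}_x\cdot\mathrm{tape}(s)$ |
| $\langle s,u\rangle$ | $\mathsf{split}\cdot\mathrm{tape}(u)\cdot\mathrm{tape}(s)$ |
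| $\mathbf{fst}\,s$ | $\mathsf{left}\cdot\mathrm{tape}(s)$ |
| $\mathbf{snd}\,s$ | $\mathsf{right}\cdot\mathrm{tape}(s)$ |
| $\mathbf{inl}\,s$, $\mathbf{inr}\,s$ | $\mathrm{tape}(s)$ |
| $\mathsf{op}(s_1,\dots,s_k)$ | $\mathsf{dop}\cdot\mathrm{tape}(s_k)\cdots\mathrm{tape}(s_1)$ |
| $\langle\rangle$, $r$, $\mathsf{sign}\,s$ | $\mathsf{drop}$ |

The instruction $\mathsf{skip}$ does nothing, and $\mathsf{drop}$ pops the stack. The instructions $\mathsf{left}$ and $\mathsf{right}$ replace the top element $d$ by $\mathrm{Pr}\ d\ \mathrm{Zero}$ and $\mathrm{Pr}\ \mathrm{Zero}\ d$. The instruction $\mathsf{split}$ replaces it by its two components, both Zero if $d$ is Zero. The instruction $\mathsf{dop}$ stores the primal arguments and replaces $d$ by the $k$ results of $D\mathsf{op}^t$. In these last two cases the final component goes on top.

The instruction $\mathsf{send}_x$ pops a cotangent and creates a *message*, whose *destination* is the position of $\mathsf{recv}_x$. That instruction pushes the sum of the messages addressed to it.

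The complete tape is $\mathrm{tape}(t)\cdot\mathsf{recv}_{x_n}\cdots\mathsf{recv}_{x_1}$, padded with $\mathsf{skip}$ to the next power of two, $T$. By induction on $s$, running $\mathrm{tape}(s)$ consumes one cotangent and sends to each free variable what CHAD's backpropagator for $s$ adds to that variable's accumulator. Starting from the stack $[d]$, the complete tape therefore leaves CHAD's $n$ input cotangents.

A *site* is a static occurrence of an instruction, identified by the syntax node, input or padding slot that produces it. The *segment* of a bound variable $x$ is the part $\mathrm{tape}(u)\cdot\mathsf{recv}_x$ displayed above. The segment of an input is the prefix ending at its $\mathsf{recv}$. A variable is *open* at the boundary between two consecutive instructions if both lie in its segment.

**Lemma 1.**

(a) We have $T\le 6N$ and $T=O(\mathrm{cost}(t;a)+n)$. A pure program of size $O(N)$ computes the value of $t$ and its tape, annotated with positions, sites and destinations, at cost $O(\mathrm{cost}(t;a)+n)$.

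(b) There is a directed graph $G$ on a set $V$ of at most $6N$ sites, with out-degree at most 2, in which every tape of $t$ is a path without repeated vertices.

(c) The variables open at a boundary have levels $0,\dots,j-1$, one each, for some $j\le\gamma$. They are received in decreasing order of level. Every message crossing the boundary belongs to one of them.

*Proof.* (a) Each evaluated node contributes at most two instructions, and padding at most doubles the length. To build the tape, thread a list and a counter through $t$, and cons instructions onto the list in the reverse of tape order. Then $\mathsf{recv}_x$ is emitted just when $x$ is bound. Bind the current counter to a companion variable of $x$, and record it at each $\mathsf{send}_x$. A final pass converts counters into positions and adds the padding.

(b) Each node has at most three sites and each input has one. Padding needs at most $3N$ more. By induction, the first and last sites of $\mathrm{tape}(s)$ depend only on $s$. So every site has at most one possible successor, except the $\mathsf{skip}$ of a `case`, which has two. No node is evaluated twice.

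(c) Two segments are disjoint unless one variable is bound in the scope of the other, in which case they are nested. The open variables therefore form an initial chain of nested scopes, which close from the inside. Every $\mathsf{send}_x$ lies in the segment of $x$. ∎

The next lemma is the amortisation argument of [16] in this notation.

**Lemma 2.** If each message is added exactly once, at its destination, then all stack operations and additions together cost $O(\mathrm{cost}(t;a)+n+|d|)$.

*Proof.* Consider the total size of the cotangents on the stack and in messages not yet added. It starts at $|d|$. An instruction increases it by $O(1)$, or by $O(k+1)$ for a $k$-ary $\mathsf{dop}$, and the arities sum to at most $\mathrm{cost}(t;a)$. By (1), each call to $+$ decreases it by one. ∎

It remains only to deliver the messages.

## 3 Key Ideas

**The Complexity Bound.** Our main result is the following.

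**Theorem 3.** There are a constant $c$ and a randomised transformation that maps each source program $t$ of size $N\ge4$ to a target program $\mathcal D[t]$ of size $N^{1+O(1/\log\log N)}$, with the following properties. Let $a$ be any input at which the executed primitives and their derivatives are defined, and let $d$ be any cotangent of the result.

1. For every outcome of the random choices, $\mathcal D[t]$ returns the value of $t$ and the input cotangents computed by CHAD.
2. With probability $1-O(N^{-\log N})$, and also in expectation,

$$\mathrm{cost}(\mathcal D[t];a,d)\le c\,\sqrt{\log\gamma}\,\log\log N\cdot\big(\mathrm{cost}(t;a)+n\big)+c\,|d|. \tag{2}$$

All random choices are made at compile time. Since $\gamma\le N$, the overhead is $O(\sqrt{\log N}\log\log N)$.

**Why a Better Library Cannot Help.** A standard counting argument, in the spirit of Pippenger [14], rules out a faster general-purpose tape interpreter. Consider the $n!$ programs $\langle x_{\pi(1)},\langle x_{\pi(2)},\dots\rangle\rangle$, and a cotangent containing $n$ distinct scalars. The tapes differ only in their integer annotations, and the $n!$ required results are distinct.

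An interpreter's result is determined by the outcomes of its integer comparisons. It therefore makes at least $\log n!=\Omega(n\log n)$ comparisons on average, even if it is randomised. To go faster we must generate code that depends on $t$.

**Reads Are Cheap.** A variable reference selects one of many values at unit cost, because its address is part of the code. By Lemma 1(b), a block of $L$ instructions is determined by its first site and fewer than $L$ branching decisions. We can generate code for every possible block. Each instruction in a long stretch of tape can then cheaply *read* a table entry determined by its site.

**Turning Reads into Writes.** Divide a stretch of tape into about $\log N$ layers. Identify the table entries for each layer with groups of instructions in the next layer. By reading, each instruction obtains a pointer to the group that represents its entry.

A walk along these pointers collects one value per layer. We sort whole walks by their endpoints, so the cost $O(\log N)$ of sorting one walk is shared among about $\log N$ values. A second round of reads moves the walks backwards. On the way back, each value passes the entry to which it had to be written.

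**Meeting Deadlines.** This procedure needs a whole batch at once, whereas later cotangents depend on earlier deliveries. We therefore use batches of lengths $B,B^2,B^3,\dots$. Each instruction pays $O((\log\log N)^2)$ at every scale. Each message also pays $O(\log B)$, but at only one scale. Balancing

$$\frac{\log\gamma}{\log B}\,(\log\log N)^2+\log B$$

gives (2).

## 4 Writing by Reading

Let $\ell$ be the least power of two with $2^\ell\ge6N$, so that $\ell=\Theta(\log N)$. Let $L$ be the largest power of two with $L\le\ell/\log\ell$. In this section and the next, $N$ is sufficiently large.

### 4.1 Step 1: Gathering from the Environment

**Lemma 4.** For every function $\varphi:V\times[\ell+1]\to[M]$ there is a target function $\mathsf{gather}_\varphi$ of size $O(M+N2^L\ell)$ with the following behaviour. It takes a table $A_0,\dots,A_{M-1}$ and a list $(v_1,e_1),\dots,(v_w,e_w)$, where $v_1\cdots v_w$ is a path in $G$ and $L$ divides $w$. It returns

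$$A_{\varphi(v_1,e_1)},\dots,A_{\varphi(v_w,e_w)}$$

at cost $O(M+w\log\ell)$.

*Proof.* Unpack the table into variables $a_0,\dots,a_{M-1}$. In their scope, create one closure that handles a block of $L$ entries, and map it over the blocks. Unpacking and creating the closure cost $O(M)$.

The closure finds the first site $v$ of its block through a binary tree of comparisons. It then runs a code fragment $C(v,L)$. The fragment $C(v,j)$ handles $j$ remaining entries, of which the first is known to have site $v$:

- It branches on that entry's $e$ by binary search, and references the variable $a_{\varphi(v,e)}$.
- If $j>1$, it tests which successor $v'$ of $v$ comes next, and conses the value just read onto the result of $C(v',j-1)$. Otherwise it returns a singleton.

The two steps are sequenced by a `let`, so the second is not copied into the branches of the first. Thus $C(v,L)$ has size $O(2^L\ell)$. A block costs $O(\ell+L\log\ell)=O(L\log\ell)$. ∎

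Replacing the variable references by literals evaluates any fixed function of $(v,e)$ with $O(\ell)$-bit values along a path, at cost $O(w\log\ell)$. We call this *annotating* the path.

We now construct the opposite operation. Fix a power of two $W$ with $\ell^{12}\le W\le6N$, put $K=W/\ell^2$, and fix any *key* function $\kappa:V\to[K]$.

The function $\mathsf{scatter}_\kappa$ takes a path $v_0\cdots v_{W-1}$ in $G$ without repeated vertices, and a bag $\beta_p$ for each position $p$. It must return the table of $K$ bags

$$\biguplus_{p:\ \kappa(v_p)=k}\beta_p\qquad(k\in[K]). \tag{3}$$

### 4.2 Step 2: Balancing the Keys

A frequent key would attract too many walks. We first split such keys into small classes.

At compile time, independently for each site $v$, *mark* $v$ with probability $1/\ell^2$ and choose a uniform *salt* $\sigma(v)\in[2^\ell]$.

At run time, annotate the path with keys and marks. Sort the marked positions by key, to obtain the number $c_k$ of marked positions with each key $k$. Let $e_k$ be the least $e\ge0$ with $2^e\ge c_k$. Then

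$$e_k\le\ell,\qquad c_k\le 2^{e_k}\le 2c_k+1.$$

Use a gather to give each position the exponent of its key. The *class* of a position $p$ with key $k$ is

$$\big(k,\ \sigma(v_p)\bmod 2^{e_k}\big).$$

Cut the path into $\ell$ consecutive *layers* of $W/\ell$ positions, numbered $1,\dots,\ell$. Cut each layer into $M=W/\ell^{11}$ consecutive *groups* of $S=\ell^{10}$ positions, numbered by $[M]$.

At compile time, choose a uniformly random function $H$ from pairs to $[M]$, and define

$$\varphi(v,e)=H\big(\kappa(v),\ \sigma(v)\bmod2^e\big).$$

Only $O(N\ell)$ values of $H$ need to be drawn. Let $g(p)=\varphi(v_p,e_{\kappa(v_p)})$, the hash of the class of $p$.

Annotate every position with its class and with $g(p)$. Applying $\mathsf{gather}_\varphi$ to a layer and a table of length $M$ now gives each position $p$ the entry numbered $g(p)$.

### 4.3 Step 3: Walking There and Back

**Link.** Process the layers in the order $\ell,\dots,1$. For each position $p$ in layer $i$, build a *node* containing $p$, its class, $g(p)$ and $\beta_p$. If $i<\ell$, the node also contains a pointer to group $g(p)$ of layer $i+1$.

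Represent each group as a balanced tree of its $S$ nodes. The pointers for layer $i$ are obtained by one call to $\mathsf{gather}_\varphi$ on the table of groups of layer $i+1$.

**Walk.** Start $q=4\log\ell$ walks at each node of layer 1. A walk advances by following its current node's pointer and selecting a uniformly random member of that group. The selections are independent offsets in $[S]$, drawn at compile time and stored as at most $qW$ literals.

Each walk records its nodes in a list, most recent first, and stops in layer $\ell$. A position is *visited* if its node lies on some walk.

**Return.** Sort the walks by the value of $g$ at their last node. Then perform rounds $i=\ell,\dots,1$, maintaining this invariant:

> At the start of round $i$ we have a table of bags $X_0,\dots,X_{M-1}$. The bag $X_j$ contains the walks, truncated to layers $1,\dots,i$, whose position $p$ in layer $i$ satisfies $g(p)=j$.

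The sort establishes the invariant for $i=\ell$. Each round produces *packets*, which are pairs of a key and a bag, as follows.

1. For each $j$, build a search tree $D_j$ indexed by the positions at the heads of the walks in $X_j$. The entry for $p$ holds the node of $p$, once, and the bag of tails of the walks with head $p$.
2. Sort the nodes of $D_j$ by class. For each class that occurs, emit one packet containing its key and the union of those nodes' bags $\beta_p$.
3. Apply $\mathsf{gather}_\varphi$ to layer $i$ and the table $D_0,\dots,D_{M-1}$. Each position $p$ looks itself up in $D_{g(p)}$. If it is present, it obtains its bag of tails. If it is absent, it emits the packet $(\kappa(v_p),\beta_p)$.
4. For each $j$, let the new $X_j$ be the union of the bags of tails obtained by the positions in group $j$ of layer $i$.

A walk passes through group $j$ of layer $i$ exactly when its preceding position $p'$ has $g(p')=j$. So item 4 restores the invariant.

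**Collect.** Sort all packets by key and take unions, inserting empty bags for missing keys.

**Lemma 5.** For every outcome of the random choices, $\mathsf{scatter}_\kappa$ returns (3). Its size is $O(N2^L\ell)$.

*Proof.* By the invariant, a visited position $p$ occurs in exactly one tree of its round, namely $D_{g(p)}$. Its bag is emitted once in item 2 and is not emitted in item 3. An unvisited position occurs in no tree, and its bag is emitted once in item 3. In both cases the packet has key $\kappa(v_p)$.

The code consists of a constant number of instances of Lemma 4, the $O(N\log\ell)$ offsets, and a fixed amount of library code. ∎

## 5 Delivering Messages on Time

Assume in this section that $\log\gamma>\log^2\ell$. Set

$$\Delta=\big\lceil\sqrt{\log\gamma}\,\log\ell\big\rceil,\qquad B=2^\Delta,$$

and let $R$ be the least integer with $B^R\ge\gamma\ell^2$. For sufficiently large $N$,

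$$B\ge\ell^{12},\qquad R=O\big(\sqrt{\log\gamma}/\log\ell\big). \tag{4}$$

For each $1\le r\le R$ with $B^r\le6N$, put $K_r=B^r/\ell^2$. Let $\kappa_r(v)$ be the level, modulo $K_r$, of the variable sent or received at site $v$. Other sites get key 0. We generate a gather and a scatter for $\kappa_r$, with $W=B^r$. Both ends of a message have the same key.

**Runners.** A *window* is an interval of the tape. A *runner* for a window receives the stack and an *inbox* for each position. The inbox holds the messages addressed to that position that were sent before the window.

The runner executes the window's instructions in order. It returns the stack and an *outbox* for each position. The outbox holds the message sent there if its destination lies beyond the window, and is otherwise empty. A runner for the whole tape, started with empty inboxes, performs the backward pass.

**Short Windows.** The runner $\mathsf{run}_1$ stores messages whose destinations are inside its window in a search tree from destinations to bags. A $\mathsf{recv}$ removes its entry and sums it together with its inbox. The number of keys is at most the length of the window. By Lemma 1(c), it is also at most $\gamma$.

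**Longer Windows.** For $r<R$, the runner $\mathsf{run}_{r+1}$ handles a window consisting of at most $B$ *parts* of length $B^r$. Each part has a *mailbox*, initially empty. A mailbox holds batches of messages, each batch sorted by key. The runner treats the parts $P$ in order:

1. Merge the at most $B$ batches in the mailbox of $P$, by $\Delta$ rounds of pairwise merging. For each key $k\in[K_r]$, turn the messages with that key into a search tree from destinations to bags.
2. Gather these trees along $P$ using $\kappa_r$. Each $\mathsf{recv}$ looks up its position in the tree it obtains, and unites the resulting bag with its inbox.
3. Call $\mathsf{run}_r$ on $P$.
4. Keep the returned messages whose destinations lie beyond the current window in their outboxes. Scatter the others using $\kappa_r$, and list the result in key order, tagging each message with its key.
5. Split this list stably by destination part, by $\Delta$ rounds of halving the range of parts. Add each resulting batch to the mailbox of its part.

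Inductively, the mailbox of $P$ holds exactly the messages sent to $P$ from earlier parts of the window. Item 2 delivers all of them, because sender and receiver have the same key. So $\mathsf{run}_r$ receives correct inboxes, and $\mathsf{run}_{r+1}$ is a runner.

**The Whole Tape.** If $T\le B^R$, call $\mathsf{run}_r$ for the least $r\ge1$ with $T\le B^r$. All divisions into parts are exact, because $T$ and $B$ are powers of two.

Otherwise, cut the tape into parts of length $B^R$. Since $K_R\ge\gamma$, the key of a message is now its variable's level. By Lemma 1(c), all messages with a given key that cross a given boundary have the same destination.

We can therefore replace the mailboxes by one table of length $K_R$. Each entry is empty or holds one destination with its bag of messages. For each part in order:

1. Gather the table. A $\mathsf{recv}$ takes the bag it obtains as its inbox if the recorded destination is its own position.
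2. Call $\mathsf{run}_R$, and then clear the entries whose destinations lie in this part.
3. Scatter the outboxes and unite the result with the table, entry by entry.

After each part, the table holds exactly the messages that cross the end of that part.

## 6 Complexity Proof

We use three standard inequalities [6]. Let $X$ be a sum of independent random variables in $[0,b]$, with mean $\mu$.

- For $0<\delta\le1$, we have $\Pr[|X-\mu|>\delta\mu]\le2\exp(-\delta^2\mu/(3b))$.
- If $b=1$ and $z\ge6\mu$, then $\Pr[X\ge z]\le2^{-z}$.

The third is McDiarmid's inequality. Let $U$ be a function of $m$ independent variables, such that changing one variable changes $U$ by at most $b$. Then $\Pr[U\ge\mathbb EU+z]\le\exp(-2z^2/(mb^2))$.

Call a probability *negligible* if it is $2^{-\Omega(\ell^3)}$. A union of $2^{O(\ell)}$ events of negligible probability has negligible probability.

### 6.1 The Cost of Scattering

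**Lemma 6.** A call to $\mathsf{scatter}_\kappa$ always costs $O(W\ell\log\ell)$. For each fixed path, except with negligible probability, it costs $O(W\log^2\ell)$ for all choices of the bags $\beta_p$.

*Proof.* We establish three properties of the random choices and then add up the costs.

*(i) At most $2K$ positions are marked, there are at most $5K$ classes, and each class has at most $\ell^5$ positions.*

The sites on the path are distinct, so their marks and salts are independent. The number of marked positions has mean $K\ge\ell^{10}$, and exceeds $2K$ with negligible probability. When it does not, the number of classes is at most

$$\sum_k2^{e_k}\le\sum_k(2c_k+1)\le5K.$$

Let $m_k$ be the number of positions with key $k$. If $m_k\le\ell^5$, the classes of $k$ are small enough. Otherwise $c_k$ has mean $m_k/\ell^2>\ell^3$, so $c_k\ge m_k/(2\ell^2)$ except with negligible probability.

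Condition on such marks. The size of each class of $k$ is then binomial with mean $m_k/2^{e_k}\le2\ell^2$. It exceeds $\ell^5$ with probability at most $2^{-\ell^5}$. A union bound over keys and classes proves (i).

*(ii) In every layer, and for every $j\in[M]$, the number of positions with $g(p)=j$ lies between $(1-1/\ell)S$ and $(1+1/\ell)S$.*

Condition on marks and salts satisfying (i). The function $H$ assigns the classes independently. The count in question is thus a sum of independent variables in $[0,\ell^5]$, with mean $(W/\ell)/M=S$. It leaves the stated interval with probability at most

$$2\exp\big(-S/(3\ell^2\ell^5)\big)=2\exp(-\ell^3/3).$$

A union bound proves (ii).

*(iii) At most $2W/\ell$ positions are unvisited.*

Condition on marks, salts and $H$ satisfying (ii). The walks are now independent. Let $\nu(p)$ be the expected number of walks through $p$. On layer 1 we have $\nu=q$. For $p'$ in group $j$ of layer $i+1$,

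$$\nu(p')=\frac1S\sum_{\substack{p\text{ in layer }i\\ g(p)=j}}\nu(p)\ \ge\ \Big(1-\frac1\ell\Big)\min_{p\text{ in layer }i}\nu(p).$$

Hence every position satisfies

$$\nu(p)\ge q(1-1/\ell)^{\ell-1}\ge q/3\ge\ln\ell.$$

A walk visits $p$ at most once. By independence, $p$ is unvisited with probability at most $\exp(-\nu(p))\le1/\ell$. So the number $U$ of unvisited positions has mean at most $W/\ell$.

There are $qW/\ell$ walks, and changing one changes $U$ by at most $\ell$. McDiarmid's inequality gives

$$\Pr[U>2W/\ell]\le\exp\big(-2W/(q\ell^3)\big),$$

which is negligible because $W\ge\ell^{12}$.

*Adding up.* Suppose (i)–(iii) hold. By (ii), each tree $D_j$ has at most $2S$ keys, so an operation on it costs $O(\log\ell)$.

All positions of a class have the same value of $g$. Item 2 of the return phase therefore emits at most one packet per class in each round. Including the unvisited positions, there are at most $5K\ell+2W/\ell=7W/\ell$ packets.

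Any sort costs $O(\ell)$ per item. The bags $\beta_p$ are never traversed. The costs are:

| Work | Cost |
|---|---|
| Sorting marked positions and computing all $e_k$ | $O(K\ell)$ |
| All annotations and gathers | $O(K+\ell M+W\log\ell)$ |
| Building nodes and groups | $O(W)$ |
| At most $qW$ steps of walks | $O(qW\log\ell)$ |
| Sorting $qW/\ell$ walks | $O(qW)$ |
| Building and searching the $D_j$, and sorting their nodes | $O(qW\log\ell)$ |
| Sorting and uniting packets | $O(W)$ |

The total is $O(W\log^2\ell)$.

For arbitrary random choices, the procedure still performs $O(qW)$ tree operations and sorts $O(qW)$ items in total. Each costs $O(\ell)$, which gives the unconditional bound. ∎

### 6.2 Proof of Theorem 3

The program $\mathcal D[t]$ builds the tape by Lemma 1 and executes it from the stack $[d]$.

**Small Environments.** If $N$ is below the absolute threshold needed above, or if $\log\gamma\le\log^2\ell$, use $\mathsf{run}_1$ on the whole tape. Delivery costs $O(T\log\gamma)$. In the first case $\gamma$ is bounded. In the second, $\log\gamma\le\sqrt{\log\gamma}\,\log\ell$. Lemmas 1 and 2 give the theorem deterministically. In all remaining cases, use Section 5.

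**Correctness.** Lemmas 4 and 5 hold for every outcome of the random choices. The runners therefore deliver each message exactly once, and cotangents are added only at their destinations. The result is CHAD's, and Lemma 2 applies.

**Size.** There are $R=O(\ell)$ scales, each with code of size $O(N2^L\ell)$. Since $L\le\ell/\log\ell$, the total is $N^{1+O(1/\log\log N)}$.

**Time.** There are at most $RT=2^{O(\ell)}$ calls to scatter. Their paths are determined by $t$ and $a$, independently of the random choices. By Lemma 6, except with negligible probability, every call on a path of length $W$ costs $O(W\log^2\ell)$. Assume that this happens.

Consider the work done by $\mathsf{run}_{r+1}$ for a part $P$ of length $W=B^r$, excluding the recursive call. Suppose its mailbox contains $m$ messages and it scatters $m'$ messages.

The messages in the mailbox belong to variables that are open at the start of $P$ and received within $P$. By Lemma 1(c), the variables with these two properties have consecutive levels, and there are at most $W$ of them. At most $W/K_r=\ell^2$ of them share a key. So operations on the trees in items 1 and 2 cost $O(\log\ell)$.

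Merging costs $O(B+m\Delta)$. Splitting and updating the list of mailboxes cost $O(B+m'\Delta)$. Since $B\le W$ and $\log\ell\le\Delta$, the total for $P$ is

$$O\big(W\log^2\ell+(m+m')\Delta\big). \tag{5}$$

In the outermost loop over parts of length $W=B^R$, each part costs $O(W\log^2\ell)$, again excluding the recursive call. It needs one gather, one scatter and a constant number of passes over a table of length $K_R$.

At each scale the parts partition the tape. The terms $W\log^2\ell$ therefore sum to $O(RT\log^2\ell)$.

A message counts towards $m$ or $m'$ only in the smallest window containing both its ends. In smaller windows it sits in an inbox or outbox, whose handling is covered by the cost per position. There are at most $T$ messages, so the remaining terms of (5) sum to $O(T\Delta)$. The calls to $\mathsf{run}_1$ have windows of length at most $B$ and contribute another $O(T\Delta)$.

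By (4), delivery costs

$$O\big(T(R\log^2\ell+\Delta)\big)=O\big(T\sqrt{\log\gamma}\,\log\ell\big).$$

Together with Lemmas 1 and 2, this proves (2) except with probability $2^{-\Omega(\ell^3)}=O(N^{-\log N})$.

In the exceptional case, Lemma 6 shows that the cost grows by a factor of at most $O(\ell)$. Hence (2) also holds in expectation. ∎

## 7 Recursive Programs

The analysis needs sites to be distinct only within a single tape. This lets us treat programs whose running time is unrelated to their size.

Extend the source language with mutually recursive first-order definitions $f(x)=t_f$, and with recursive types. Let $N$ be the total size, including parameters, and let $\gamma$ bound the number of variables in scope in any one body. We differentiate an executed call $f(s)$ as $\mathbf{let}\ x=s\ \mathbf{in}\ t_f$. Rolling or unrolling a recursive type leaves the cotangent unchanged.

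**Corollary 7.** For these programs, the size and correctness claims of Theorem 3 hold, and (2) holds in expectation, on each terminating input satisfying its hypotheses.

*Proof.* Give every activation its own complete tape. Define $\mathrm{tape}(f(s))=\mathsf{call}\cdot\mathrm{tape}(s)$, where $\mathsf{call}$ stores the callee's tape. This instruction pops a cotangent, executes the stored tape by the same procedure, and pushes the cotangent of the parameter. That is the effect of $\mathrm{tape}(t_f)\cdot\mathsf{recv}_x$, so the result is correct.

Take $G$ to be the disjoint union of the graphs of the bodies. Each activation's tape satisfies Lemma 1(b) and (c). By Section 6.2, its expected delivery cost is its length times $O(\sqrt{\log\gamma}\,\log\log N)$.

The lengths sum to $O(\mathrm{cost}(t;a)+n)$, and linearity of expectation bounds the total. The proof of Lemma 2 applies when it counts the stacks and messages of all activations. ∎

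## 8 Related Work

The closest work is *Efficient CHAD* [16]. We take from it the source language, the cost model, sparse cotangents and the amortisation argument. Its central property for us is that a message's variable is determined by the program text, even when the message carries a large structure. This is what makes Lemma 4 applicable. The semantic correctness of CHAD is established in [13, 17].

Dual-numbers reverse AD instead addresses accumulators by identifiers generated at run time [10, 15]. Like the pure variant described by Wang et al. [18], it uses finite maps when mutation is unavailable. Huot and Shaikhha [9] prove a cheap gradient theorem for pure code using partial evaluation. Their core language consists of straight-line code and array combinators, with conditionals treated as an extension. Our bound concerns arbitrarily nested branching and is measured against the branches actually executed.

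Ben-Amram and Galil [3] study the logarithmic cost of simulating addresses with pointers. Pippenger [14] proves a logarithmic separation between pure and impure Lisp for on-line symbolic computation. Bird, Jones and de Moor [4] show that laziness avoids it for his problem. Our construction does not contradict these bounds, because its code grows with the source program and has constant-time access to a large environment.

Several ingredients have well-known origins. Following chains of function values and sorting only their endpoints is Hellman's idea [8]. Fiat and Naor [7] treat frequent values separately to invert arbitrary functions. Kuszmaul and Kuszmaul [11] study function inversion with small query time. Estimating key multiplicities from a sample is used in parallel integer sorting [19], and generating code for all short blocks is a form of the Four Russians method [1]. Section 5 resembles time-forward processing in external memory [5].

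What is new here is the use of lexical variable references to evaluate the function along such chains, so that walks can carry values to their destinations without arrays or mutation. We do not prove that (2) is optimal, and we do not know whether it can be attained deterministically on all inputs.
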